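# Coplanarity and a Sharp Form of Banach's Theorem in Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we strengthen the equivalence between spherically constrained homogeneous polynomial optimization and its tensor relaxation. For real unit vectors $X=(x^1,\dots,x^d)$ with $d\ge3$, let $C(X)$ be the least constant such that $|F(x^1,\dots,x^d)|\le C(X)\max_{\|x\|=1}|F(x,\dots,x)|$ for all real symmetric $d$-linear forms $F$. The equivalence, which goes back to Banach, says that $C(X)\le1$. We determine $\log C(X)$ up to absolute constant factors, for every order, dimension and $X$. It is comparable to $\min\{1,\tau_1\}\log\Omega$, where $\tau_1$ is the least sum of squared distances from the vectors to a line through the origin, and $\Omega$ is the largest product of the lengths of their projections onto a plane. The proof has three parts. First, we prove a trilinear inequality with the best constant, and extend it to all orders by random pairing. Second, we compare $C(X)$ with $\Omega$, independently of the dimension. Third, we construct nearly extremal forms for nearly collinear vectors. As a consequence, nearly optimal solutions of the relaxation are nearly coplanar, with the optimal exponent and with constants independent of the order and the dimension.

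**Keywords:** polynomial optimization, symmetric tensor, Banach's theorem, nuclear norm, stability.

**Mathematics Subject Classification:** 15A69, 90C26, 46G25, 41A17.

## 1 Introduction

Maximizing a homogeneous polynomial on the Euclidean sphere is a basic model of polynomial optimization. It includes the computation of the spectral norm and of a best rank-one approximation of a symmetric tensor. A standard approach replaces the polynomial $f(x)=F(x,\dots,x)$ by its symmetric multilinear form $F(x^1,\dots,x^d)$, whose arguments can be optimized separately. He et al. [9] designed approximation algorithms in this way. Chen et al. [5] solved the relaxed problem by their Maximum Block Improvement (MBI) method, whose convergence was studied further by Li et al. [13]. Their approach rests on [5, Theorem 4.1], according to which the relaxation has no gap:

$$|F(x^1,\dots,x^d)|\le\max_{\|x\|=1}|f(x)|\qquad\text{for all unit vectors }x^1,\dots,x^d. \tag{1}$$

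Inequality (1) is usually named after Banach [3]; see also Kellogg [11]. Pappas et al. [15] gave a constructive proof. Zhang et al. [16] and Friedland [7] treated it in terms of rank-one approximation, and Friedland also described the binary tensors that have a non-symmetric best approximation. Hübener et al. [10] studied the complex case in connection with quantum entanglement.

Much less is known about the best constant $C(X)$ that can be placed on the right side of (1) for given vectors $X=(x^1,\dots,x^d)$. This constant is the nuclear norm of their symmetric product, which Friedland and Lim [8] and Nie [14] computed in particular examples. The closest work to ours is that of Carando and Rodríguez [4]. They proved that in the real case $C(X)=1$ if and only if the vectors lie in a plane. They also showed that $C(X)>1-\beta(d,\varepsilon)$ forces all the vectors to be within $\varepsilon$ of a plane. Their modulus $\beta(d,\varepsilon)$ comes from a Bishop–Phelps–Bollobás property of finite-dimensional spaces. It is not explicit, and it depends on $d$.

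In this paper we shall find the order of $\log C(X)$ for all real $X$ with $d\ge3$. Let $\tau_k$ be the least sum of squared distances from the vectors to a $k$-dimensional subspace, and let $\Omega$ be the largest product of the lengths of their projections onto a plane. Our main result, Theorem 4.5, states that for an absolute constant $c>0$,

$$\Omega^{\,240\min\{1,\tau_1\}}\ \le\ C(X)\ \le\ \Omega^{\,c\min\{1,\tau_1\}}.$$

The upper bound improves (1) at every non-coplanar $X$. The lower bound shows that only the constant in the exponent can be improved further. Along the way we prove three explicit inequalities:

- For $d=3$, we have $C(X)\le1-\frac1{18}\det\big((x^i)^{\rm T}x^j\big)$, and $\frac1{18}$ is best possible.
- For all $d\ge3$, we have $C(X)\le\exp(-10^{-4}\min\{1,\tau_1\}\,\tau_2)$. Together with an example, this shows that the best modulus $\beta(d,\varepsilon)$ has order $\varepsilon^4$ for small $\varepsilon$, uniformly in $d$.
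- If the vectors span $r$ dimensions, then $\Omega\le C(X)\le\binom{d+r-1}{d}\Omega$. This gives the exact exponential rate of $C(X)$ when $r=o(d)$.

The trilinear inequality is a quantitative version of the argument in [4, Proposition 4.1]. Replacing two vectors by their bisector, which we do repeatedly, is also the basic step in [4, 5]. Except in the trilinear case, we have not tried to optimize the constants.

We proceed as follows. Section 2 fixes the notation and the models. Section 3 develops the pair splitting method and proves the first two inequalities above. Section 4 compares $C(X)$ with $\Omega$ and proves the main theorem. Section 5 gives examples and applications to the tensor relaxation and to the MBI method.

## 2 Notations and Models

We work in $\mathbb R^n$ with the Euclidean norm and assume $n\ge3$, since $C(X)=\Omega=1$ for coplanar vectors. Lines and planes pass through the origin, and $P_V$ is the orthogonal projection onto $V$. A real symmetric tensor $\mathcal F$ of order $d$ defines a multilinear form $F$ and a polynomial $f(x)=F(x,\dots,x)$. The polynomial model and its relaxation are

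$$(H)\quad\max\ |f(x)|\quad\text{s.t. }\|x\|=1,$$

$$(T)\quad\max\ |F(x^1,\dots,x^d)|\quad\text{s.t. }\|x^i\|=1,\ i=1,\dots,d.$$

Their optimal values $v(H)$ and $v(T)$ agree by (1). We call $F$ *admissible* if $v(H)\le1$. For a family $X=(x^1,\dots,x^d)$ of $d\ge1$ unit vectors, we shall compare the two optimal values

$$C(X):=\max_{F\text{ admissible}}F(X),\qquad \Omega(X):=\max_{\dim V=2}\ \prod_{i=1}^d\|P_Vx^i\|.$$

Write $\delta(X):=-\log C(X)$. If $u,v$ are orthonormal and $|\gamma|=1$, then $\operatorname{Re}\big(\gamma\prod_k(u+\mathrm iv)^{\rm T}y^k\big)$ is an admissible form in $y^1,\dots,y^d$. Optimizing over $u,v,\gamma$ gives

$$0<\Omega(X)\le C(X)\le1. \tag{2}$$

The symbol $\vee$ denotes the tensor product followed by averaging over all permutations. It is commutative and associative. The nuclear norm of a symmetric tensor $\mathcal A$ is $\|\mathcal A\|_*:=\max\langle\mathcal F,\mathcal A\rangle$, taken over admissible $F$. Thus $C(X)=\|x^1\vee\dots\vee x^d\|_*$. By duality, the unit ball of this norm is the convex hull of the tensors $\pm u^{\otimes d}$ with $\|u\|=1$. Since $\|u^{\otimes k}\vee v^{\otimes l}\|_*\le1$ for unit $u,v$ by (1), we obtain

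$$\|\mathcal A\vee\mathcal B\|_*\le\|\mathcal A\|_*\|\mathcal B\|_*. \tag{3}$$

In particular, $\delta(X)\ge\sum_j\delta(X_j)$ for disjoint subfamilies $X_j$ of $X$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\sum_ix^i(x^i)^{\rm T}$, so that $\sum_j\lambda_j=d$. Set

$$\tau_k:=\sum_{j>k}\lambda_j=\min_{\dim V=k}\sum_{i=1}^d\operatorname{dist}(x^i,V)^2,\qquad\kappa:=\min\{1,\tau_1\}.$$

Deleting one vector does not increase $\tau_1$, and decreases it by at most one. From $1-s\le e^{-s}$ we get

$$\Omega(X)\le e^{-\tau_2/2}. \tag{4}$$

Finally, let $\sigma_k$ be the $k$-th elementary symmetric function of the $\lambda_j$. It equals the sum of the Gram determinants of all $k$-element subfamilies. The identities $2\sigma_2=\sum_i\lambda_i(d-\lambda_i)=d^2-\sum_i\lambda_i^2$ and $6\sigma_3=\sum_{i\ne j}\lambda_i\lambda_j(d-\lambda_i-\lambda_j)$ yield

$$d\tau_1/2\le\sigma_2\le d\tau_1,\qquad\sigma_3\ge d\tau_1\tau_2/6. \tag{5}$$

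## 3 The Pair Splitting Method

We begin by writing an arbitrary pair of vectors as a mixture of a collinear pair and an orthonormal pair.

**Lemma 3.1** *Let $x,y$ be unit vectors and $\mu:=1-|x^{\rm T}y|$. There are a unit vector $w$ and orthonormal vectors $p,q$ such that $x,y\in\operatorname{span}(p,q)$ and*

$$x\vee y=\pm(1-\mu)\,w^{\otimes2}+\mu\,p\vee q,\qquad\mu(pp^{\rm T}+qq^{\rm T})\preceq xx^{\rm T}+yy^{\rm T}.$$

*Proof.* By changing the signs of $y$ and $q$, we may assume $x^{\rm T}y\ge0$. Write $x=\alpha w+\beta w'$ and $y=\alpha w-\beta w'$, with $w,w'$ orthonormal and $\alpha\ge\beta\ge0$. Then $\mu=2\beta^2$ and $x\vee y=\alpha^2w^{\otimes2}-\beta^2w'^{\otimes2}$. Take $p,q=(w\pm w')/\sqrt2$. The claims follow from $2p\vee q=w^{\otimes2}-w'^{\otimes2}$ and $xx^{\rm T}+yy^{\rm T}=2\alpha^2ww^{\rm T}+2\beta^2w'w'^{\rm T}$. $\square$

We call $\mu$ the *weight* of the pair. The Gram determinant of the pair is $\mu(2-\mu)\in[\mu,2\mu]$. Hence, by (5), a uniformly random pair from a family of $d\ge2$ vectors satisfies

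$$\frac{\tau_1}{2(d-1)}\le\mathbb E\mu\le\frac{2\tau_1}{d-1}. \tag{6}$$

Next we treat three vectors.

**Theorem 3.2** *If the unit vectors $x,y,z$ have Gram determinant $\Delta$, then $C(x,y,z)\le1-\Delta/18$. The constant $1/18$ cannot be increased.*

*Proof.* Assume $\Delta>0$ and let $F$ be admissible. Write $x=\alpha w+\beta w'$ and $y=\alpha w-\beta w'$, with $w,w'$ orthonormal and $\alpha,\beta>0$. We shall use only the following consequence of (1):

$$\|F(u,u,\cdot)\|\le\|u\|^2\qquad\text{for }u\in\{w,\ w',\ z\pm w,\ z\pm w'\}. \tag{7}$$

Put $\varepsilon_1=1-F(w,w,z)\ge0$ and $\varepsilon_2=1+F(w',w',z)\ge0$. Then $1-F(x,y,z)=\alpha^2\varepsilon_1+\beta^2\varepsilon_2$.

If $\|s\|\le m$ and $\|u\|=1$, then $\|s-mu\|^2\le2m(m-s^{\rm T}u)$. This gives $\|F(w,w,\cdot)-z\|\le\sqrt{2\varepsilon_1}$. We apply it also to $s_\pm=\pm F(z\pm w,z\pm w,\cdot)$ and $m_\pm=\|z\pm w\|^2$. Here $m_++m_-=4$ and $(s_++s_-)^{\rm T}w=4-4\varepsilon_1$, so the Cauchy–Schwarz inequality gives

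$$\|s_+-m_+w\|+\|s_--m_-w\|\le4\sqrt{2\varepsilon_1}.$$

Since $s_+-s_-=2F(z,z,\cdot)+2F(w,w,\cdot)$ and $m_+-m_-=4w^{\rm T}z$, it follows that

$$\|F(z,z,\cdot)+z-2(w^{\rm T}z)w\|\le3\sqrt{2\varepsilon_1}.$$

The same argument for $-F$ and $w'$ gives

$$\|-F(z,z,\cdot)+z-2(w'^{\rm T}z)w'\|\le3\sqrt{2\varepsilon_2}.$$

Let $r$ be the distance from $z$ to $\operatorname{span}(w,w')$. Adding the two vectors yields $2r\le3\sqrt2(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})$. As $\alpha^2+\beta^2=1$,

$$\Delta=(2\alpha\beta r)^2\le18\big(\beta\cdot\alpha\sqrt{\varepsilon_1}+\alpha\cdot\beta\sqrt{\varepsilon_2}\big)^2\le18\big(1-F(x,y,z)\big).$$

For sharpness, take a unit vector $v$ and unit vectors $u^1,u^2,u^3\perp v$ with sum zero. Put $x^i=v\cos\theta+u^i\sin\theta$. The cubic $f(y)=4(v^{\rm T}y)^3-3(v^{\rm T}y)\|y\|^2$ is bounded by one on the sphere. As $\theta\to0$,

$$F(X)=\cos\theta\,(1+\tfrac12\sin^2\theta)=1-\tfrac38\theta^4+O(\theta^6),\qquad\Delta=\tfrac{27}4\cos^2\theta\sin^4\theta.$$

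Thus $(1-F(X))/\Delta\to1/18$. $\square$

For large $d$, applying Theorem 3.2 to disjoint triples can lose a factor of order $d$ in $\delta(X)$. We avoid this by splitting pairs first, and then choosing a triple separately in each resulting term.

**Theorem 3.3** *For all $d\ge3$ and all families $X$ of $d$ unit vectors, $C(X)\le\exp(-10^{-4}\kappa\tau_2)$.*

*Proof.* By (5), the mean Gram determinant of a triple satisfies

$$\bar\Delta:=\sigma_3\Big/\binom d3\ge\frac{\tau_1\tau_2}{(d-1)(d-2)}.$$

If $d<100$, choose $\lfloor d/3\rfloor\ge(d-2)/3$ disjoint triples at random. By (3) and Theorem 3.2, $\delta(X)\ge\tau_1\tau_2/(54(d-1))$, which suffices. From now on let $d\ge100$.

For each two-element set of indices $a=\{i,j\}$, fix $\mu_a,p_a,q_a$ as in Lemma 3.1, and put $V_a=\operatorname{span}(p_a,q_a)$ and $\omega_a=x^i\wedge x^j$. Define

$$\Gamma_{ab}=\|\omega_a\|^2\|\omega_b\|^2-\langle\omega_a,\omega_b\rangle^2,\qquad\eta_{ab}=\operatorname{dist}(p_b,V_a)^2+\operatorname{dist}(q_b,V_a)^2.$$

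If $s_1,s_2$ are the cosines of the principal angles between $V_a$ and $V_b$, then $\eta_{ab}=2-s_1^2-s_2^2\ge1-s_1^2s_2^2$. This gives the first inequality in

$$0\le\Gamma_{ab}\le4\mu_a\mu_b\eta_{ab},\qquad\|p_a\vee q_a\vee p_b\vee q_b\|_*\le1-\eta_{ab}/36. \tag{8}$$

The second follows from (3) and Theorem 3.2, applied to $p_a,q_a$ and whichever of $p_b,q_b$ is farther from $V_a$.

The Gram matrix of the $\omega_a$ is the second compound of the Gram matrix of $X$. Therefore, summing over ordered pairs $(a,b)$,

$$\sum_{a,b}\Gamma_{ab}=\sigma_2^2-\sum_{i<j}\lambda_i^2\lambda_j^2=2d\sigma_3-2\sigma_4.$$

If $|a\cap b|=1$, then $\Gamma_{ab}$ is the Gram determinant of the triple $a\cup b$, so these terms contribute $6\sigma_3$. Also $\Gamma_{aa}=0$. Adding a unit vector cannot increase a Gram determinant, so $4\sigma_4\le(d-3)\sigma_3$. The disjoint pairs $(a,b)$ therefore contribute at least $\frac32(d-3)\sigma_3$. Their number is $\frac32(d-3)\binom d3$, and hence

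$$\mathbb E\,\Gamma_{ab}\ge\bar\Delta\qquad\text{for uniformly random disjoint }a,b. \tag{9}$$

Put $t=\max\{1,\tau_1\}$ and $m=2+\lfloor(d-5)/(4t)\rfloor$, so that $2m\le d$. Let $Y$ consist of $m$ uniformly random disjoint pairs. Splitting each pair writes the symmetric product of $Y$ as a convex combination of $2^m$ tensors of nuclear norm at most one. The term in which exactly $a$ and $b$ become orthonormal pairs has coefficient $\mu_a\mu_b\prod_{g\ne a,b}(1-\mu_g)$. By (8),

$$\delta(Y)\ge1-C(Y)\ge\frac1{144}\sum_{\{a,b\}}\Gamma_{ab}\Big(1-\sum_{g\ne a,b}\mu_g\Big),$$

where $a,b,g$ run over the chosen pairs. Given $a$ and $b$, each other pair is uniform among the remaining $d-4$ vectors. By (6), the inner sum has conditional expectation at most $2(m-2)\tau_1/(d-5)\le1/2$. Thus (9) gives $\mathbb E\,\delta(Y)\ge m(m-1)\bar\Delta/576$.

A random ordering of $X$ supplies $\lfloor d/(2m)\rfloor\ge d/(4m)$ disjoint subfamilies, each distributed as $Y$. Since $m-1\ge(d-5)/(4t)$, we conclude from (3) that

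$$\delta(X)\ge\frac{d(m-1)\bar\Delta}{2304}\ge\frac{d-5}{9216\,d}\cdot\frac{\tau_1\tau_2}{t}\ge10^{-4}\kappa\tau_2.\qquad\square$$

## 4 The Best Constant in the Tensor Relaxation

Theorem 3.3 does not always give the right order. For instance, $d$ orthonormal vectors have $\tau_2=d-2$, while $\delta(X)$ will turn out to have order $d\log d$. To capture such effects we need $\Omega(X)$.

### 4.1 Relationship between $C(X)$ and $\Omega(X)$

Our first comparison depends on the dimension of the span. It uses spherical harmonics, which Kozhasov and Tonelli-Cueto [12] also used to compare tensor norms.

Write $(a)_k=a(a+1)\cdots(a+k-1)$ and $\nu=(n-2)/2$. Let $\langle\cdot,\cdot\rangle_2$ be the inner product for the uniform probability measure on the sphere. We need the following standard facts; see [2, Chapter 5] and [6, Chapter 1 and Appendix B].

(a) A form $p$ of degree $d$ has a decomposition $p=\sum_j\|y\|^{2j}p_{d-2j}$, where $p_k$ is a harmonic form of degree $k$. The terms are orthogonal on the sphere.

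(b) For harmonic forms of degree $k$, we have $p_k(\partial)f_k=2^k(n/2)_k\langle p_k,f_k\rangle_2$.

(c) For a uniformly random orthonormal pair $u,v$, we have $\mathbb E\,p(u)p(u\cos\theta+v\sin\theta)=\sum_l\|p_l\|_2^2\,g_l(\theta)$. Here $g_l$ is the normalized Gegenbauer polynomial in $\cos\theta$:

$$g_l(\theta)=\sum_{s=0}^l\binom ls\frac{(\nu)_s(\nu)_{l-s}}{(2\nu)_l}\,e^{\mathrm i(l-2s)\theta}.$$

**Theorem 4.1** *If $X$ consists of $d\ge1$ unit vectors spanning $r$ dimensions, then*

$$\Omega(X)\le C(X)\le\binom{d+r-1}{d}\Omega(X)\le4^d\,\Omega(X).$$

*Proof.* By (2) and $r\le d$, only the middle inequality needs proof. If $r\le2$, then $\Omega(X)=1$. Otherwise we restrict to the span and assume $n=r$.

Let $F$ be admissible and $p(y)=\prod_i(x^i)^{\rm T}y$, so that $F(X)=p(\partial)f/d!$. Below, $k=d-2j$. The Laplacian of $\|y\|^{2j}f_k$ is $4j(j+k+n/2-1)\|y\|^{2j-2}f_k$. Hence terms with different $j$ are orthogonal for the symmetric pairing $p(\partial)f$, and (b) gives

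$$F(X)=\sum_j2^d\binom dj^{-1}a_{d-j}\langle p_k,f_k\rangle_2,\qquad a_m:=\frac{(n/2)_m}{m!}. \tag{10}$$

On the unit circle of a plane $V$, the polynomial $p$ has the form $\prod_i\|P_Vx^i\|\cos(\theta-\theta_i)$. Its Fourier coefficient at frequency $k$ therefore has modulus at most $2^{-d}\binom dj\Omega(X)$. All Fourier coefficients of the $g_l$ are nonnegative. So by (c), the mean square of this coefficient over a random great circle is at least $\|p_k\|_2^2(\nu)_k/(2\nu)_k$.

Since $\sum_k\|f_k\|_2^2\le1$, the Cauchy–Schwarz inequality in (10) now gives

$$\frac{F(X)^2}{\Omega(X)^2}\le\sum_ja_{d-j}^2\frac{(2\nu)_k}{(\nu)_k}\le\Big(a_d\frac{(2\nu)_d}{(\nu)_d}\Big)\sum_{m=0}^da_m.$$

The last step uses that $a_m$ and $(2\nu)_m/(\nu)_m$ increase with $m$. The first factor equals $\frac{\nu+d}{\nu}\frac{(2\nu)_d}{d!}$, which is the dimension of the space of harmonic forms of degree $d$. The second equals $(n/2+1)_d/d!$. Both are at most $(n)_d/d!=\binom{d+n-1}d$. $\square$

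In particular, $(C(X)/\Omega(X))^{1/d}\to1$ when $d\to\infty$ and $r=o(d)$.

For the main theorem we must replace the factor $4^d$ by $e^{K\tau_2}$. The next lemma measures the effect of vectors perpendicular to a plane that contains many orthonormal pairs.

**Lemma 4.2** *Let $V$ be a plane, $R\ge0$ and $N\ge1$. Suppose that each of $\mathcal Q_1,\dots,\mathcal Q_R$ is the symmetric product of an orthonormal basis of $V$, and that $y^1,\dots,y^N$ are unit vectors perpendicular to $V$. Then*

$$\|\mathcal Q_1\vee\dots\vee\mathcal Q_R\vee y^1\vee\dots\vee y^N\|_*\le14^N\binom{R+N}N^{-1/2}.$$

*Proof.* We first show that for a single unit vector $y\perp V$,

$$\|\mathcal Q_1\vee\dots\vee\mathcal Q_R\vee y\|_*\le6/\sqrt{R+1}. \tag{11}$$

Assume $R\ge1$. Let $F$ be admissible of order $D=2R+1$, extended complex multilinearly. Take an orthonormal basis $v^1,v^2$ of $V$ and put $\zeta=(v^1+\mathrm iv^2)/2$. The unit vectors of $V$ are $u_\theta=e^{-\mathrm i\theta}\zeta+e^{\mathrm i\theta}\bar\zeta$, and $\mathcal Q_j=c_j\zeta^{\otimes2}+\bar c_j\bar\zeta^{\otimes2}$ with $|c_j|=1$.

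Let $\gamma_j$ be the value of $F$ at $2R-j$ copies of $\zeta$, $j$ copies of $\bar\zeta$, and $y$. The value of $F$ on the tensor in (11) is at most $\sum_{k=0}^R\binom Rk|\gamma_{2k}|$.

The numbers $\binom{2R}j\gamma_j$ are the Fourier coefficients of $F(u_\theta,\dots,u_\theta,y)$, so their squared moduli sum to at most one. Using $\binom{2R}{2k}\ge\binom Rk^2$, we get

$$\sum_{k=1}^{R-1}\binom Rk|\gamma_{2k}|\le\Big(\sum_{k=1}^{R-1}\binom Rk^{-2}\Big)^{1/2}\le\frac{\sqrt{R-1}}R\le\frac1{\sqrt{R+1}}.$$

It remains to bound $|\gamma_0|=|\gamma_{2R}|$. For any orthonormal $u,v$, the number $f((u+\mathrm iv)/2)$ is a Fourier coefficient of $f(u\cos\theta+v\sin\theta)$. Hence $|f(z)|\le(\sqrt2\|z\|)^D$ for every complex vector $z$ with $z^{\rm T}z=0$.

The curve $z(t)=\zeta+ty-t^2\bar\zeta$, $t\in\mathbb C$, satisfies $z(t)^{\rm T}z(t)=0$ and $\sqrt2\|z(t)\|=1+|t|^2$. The derivative of $f(z(t))$ at zero is $D\gamma_0$. Cauchy's estimate on $|t|^2=1/(2D)$ gives $|\gamma_0|\le\sqrt{2e/D}$. Since $1+2\sqrt{2e}<6$, this proves (11).

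For general $N$, assign $\lfloor R/N\rfloor$ of the $\mathcal Q_j$ to each $y^i$. Since $\lfloor R/N\rfloor+1\ge(R+N)/(2N)$, inequalities (3) and (11) bound the norm by $(72N/(R+N))^{N/2}$. Finally, use $\binom{R+N}N\le(e(R+N)/N)^N$ and $72e<14^2$. $\square$

**Theorem 4.3** *There is an absolute constant $K$ such that every family $X$ of unit vectors satisfies*

$$\Omega(X)\le C(X)\le e^{K\tau_2}\,\Omega(X).$$

*Proof.* Let $v^1,v^2$ be orthonormal eigenvectors for $\lambda_1,\lambda_2$, and let $V$ be their span. Put

$$J=\{i:\operatorname{dist}(x^i,V)^2>1/2\},\qquad m=|J|\le2\tau_2.$$

If $J$ is empty, then $\Omega(X)\ge2^{-\tau_2}$, because $1-s\ge4^{-s}$ on $[0,1/2]$. The claim then follows from (2).

Otherwise $\tau_2>1/2$. Set $\phi=\sqrt{\tau_2/\tau_1}\in(0,1]$. Let $Y=(x^i)_{i\notin J}$, and let $\mathcal Y$ be its symmetric product, with $\mathcal Y=1$ if $Y$ is empty.

*Step 1.* We claim that there is an absolute constant $K_1$ such that, for $0\le h\le m$ and every unit vector $y\perp V$,

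$$\|\mathcal Y\vee y^{\otimes h}\|_*\le e^{K_1\tau_2}\phi^h. \tag{12}$$

The left side is at most one, which settles the cases $h=0$ and $\phi\ge1/2$. In the remaining case $\tau_1>4\tau_2$, so $\tau_1(Y)\ge\tau_1-m\ge\tau_1/2$. A maximum matching of $Y$ has at least $(|Y|-1)/2$ pairs. By (6), some matching has weights $\mu_j$ with

$$M:=\sum_j\mu_j\ge\tau_1/8.$$

An unmatched vector may be discarded by (3). Split each pair as in Lemma 3.1, and put $r_j^2=\operatorname{dist}(p_j,V)^2+\operatorname{dist}(q_j,V)^2$. The matrix inequality of that lemma gives $\sum_j\mu_jr_j^2\le\tau_2$.

Write $p_j=a+b$ and $q_j=a'+b'$, with $a,a'\in V$ and $b,b'\perp V$. The singular values $s_1,s_2\le1$ of the matrix $[a,a']$ satisfy $2-s_1^2-s_2^2=r_j^2$. Replacing them by ones gives an orthonormal basis of $V$ whose vectors are within $r_j^2$ of $a$ and $a'$. Its symmetric product $\mathcal Q_j$ satisfies $\|a\vee a'-\mathcal Q_j\|_*\le2r_j^2$. Also $\|b\vee b'\|_*\le r_j^2$. The symmetric product of the $j$-th pair of $Y$ is therefore $\mathcal B_j+\mathcal L_j+\mathcal S_j$, where

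$$\mathcal B_j=\pm(1-\mu_j)w_j^{\otimes2}+\mu_j\mathcal Q_j,\qquad\mathcal L_j=\mu_j(a\vee b'+a'\vee b),\qquad\|\mathcal S_j\|_*\le3\mu_jr_j^2.$$

The tensor $\mathcal L_j$ is a combination of products of two unit vectors, one of them perpendicular to $V$. Its coefficients have total size at most $\ell_j:=\sqrt2\mu_jr_j$, and $\sum_j\ell_j\le\sqrt{2M\tau_2}$.

Expand the product over all pairs and multiply by $y^{\otimes h}$. Consider the term that uses $\mathcal L_j$ for $j\in I$, $\mathcal S_j$ for $j\in I'$, and $\mathcal B_j$ otherwise. Put $N=h+|I|$. By (3) and Lemma 4.2, this term has norm at most

$$\prod_{j\in I}\ell_j\ \prod_{j\in I'}\|\mathcal S_j\|_*\cdot14^N\,\mathbb E\binom{R+N}N^{-1/2},$$

where $R$ is a sum of independent Bernoulli variables with means $\mu_j$, $j\notin I\cup I'$. For $0\le t\le1$ we have $\mathbb E(1-t)^R\le e^{|I|+|I'|-tM}$. Thus

$$\mathbb E\binom{R+N}N^{-1}=N\int_0^1t^{N-1}\,\mathbb E(1-t)^R\,dt\le e^{|I|+|I'|}\frac{N!}{M^N}.$$

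Apply Jensen's inequality and sum over $I$ and $I'$, writing $k=|I|$. Since $3\sqrt e<5$ and $(h+k)!\le2^{h+k}h^hk!$,

$$\begin{aligned}\|\mathcal Y\vee y^{\otimes h}\|_*&\le e^{5\tau_2}\sum_{k\ge0}\frac{(2eM\tau_2)^{k/2}}{k!}\Big(\frac{14}{\sqrt M}\Big)^{h+k}\sqrt{(h+k)!}\\&\le e^{5\tau_2}\Big(\frac{392h}M\Big)^{h/2}\sum_{k\ge0}\frac{(28\sqrt{e\tau_2})^k}{\sqrt{k!}}.\end{aligned}$$

The Cauchy–Schwarz inequality gives $\sum_ks^k/\sqrt{k!}\le\sqrt2\,e^{s^2}$. Moreover, $392h/M\le(80\phi)^2$. As $h\le2\tau_2$ and $\tau_2>1/2$, claim (12) follows.

*Step 2.* Let $A=P_V+\phi P_{V^\perp}$. Choose an admissible $F$ with $F(X)=C(X)$, and define the symmetric $m$-linear form

$$G(y^1,\dots,y^m)=\langle\mathcal F,\ \mathcal Y\vee A^{-1}y^1\vee\dots\vee A^{-1}y^m\rangle.$$

For a unit vector $y$, expand $(P_Vy+\phi^{-1}P_{V^\perp}y)^{\otimes m}$ by the binomial theorem. Then (3) and (12) give $|G(y,\dots,y)|\le2^me^{K_1\tau_2}$.

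The value of $G$ at $(Ax^i)_{i\in J}$ is $C(X)$. Theorem 4.1, applied to the normalizations of these vectors, provides a plane $U$ with $C(X)\le8^me^{K_1\tau_2}\prod_{i\in J}\|P_UAx^i\|$. The mean of $\log|\cos\theta|$ is $-\log2$. Averaging logarithms over the unit circle of $U$, we find a unit vector $u$ with

$$C(X)\le16^me^{K_1\tau_2}\prod_{i\in J}|u^{\rm T}Ax^i|. \tag{13}$$

*Step 3.* We now tilt $V$ to bound $\Omega(X)$ from below. Choose a unit vector $v^3\perp V$ with $u\in\operatorname{span}(v^1,v^2,v^3)$. Let $V_t=\operatorname{span}(v^1,v^2+tv^3)$, with $t$ uniform on $[-\phi/4,\phi/4]$, and write $\xi^i_k=(v^k)^{\rm T}x^i$.

For $i\notin J$ we have $\operatorname{dist}(x^i,V_t)\le\operatorname{dist}(x^i,V)+|t\xi_2^i|<0.96$. Since $-\frac12\log(1-s^2)\le2s^2$ on $[0,0.96]$,

$$\sum_{i\notin J}\log\|P_{V_t}x^i\|\ge-4\tau_2-4t^2\lambda_2\ge-5\tau_2.$$

For $i\in J$ we use the inequality $\mathbb E\log|\alpha+s\beta|\ge\log\max\{|\alpha|,|\beta|\}-1$, where $s$ is uniform on $[-1,1]$. For $|\alpha|\ge|\beta|$ it follows from $|\alpha+s\beta|\ge|\alpha|(1-|s|)$. Otherwise it holds because the expectation is smallest at $\alpha=0$. Now

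$$\|P_{V_t}x^i\|\ge\max\{|\xi_1^i|,\ |\xi_2^i+t\xi_3^i|/\sqrt2\},\qquad|u^{\rm T}Ax^i|\le6\max\{|\xi_1^i|,\ |\xi_2^i|,\ \phi|\xi_3^i|/4\}.$$

Hence $\mathbb E\log\|P_{V_t}x^i\|\ge\log|u^{\rm T}Ax^i|-4$. Summing over all $i$ gives

$$\Omega(X)\ge e^{-5\tau_2-4m}\prod_{i\in J}|u^{\rm T}Ax^i|.$$

Together with (13) and $m\le2\tau_2$, this proves the theorem. $\square$

### 4.2 Nearly Collinear Vectors

When $\tau_1$ is small, the forms used in (2) do not give the right order of $\delta(X)$. We use instead the homogeneous Chebyshev polynomial around a suitably chosen axis. These polynomials were studied in connection with rank-one approximation by Agrachev et al. [1].

**Proposition 4.4** *If $\tau_1\le1/20$, then $\delta(X)\le120\,\tau_1\tau_2$.*

*Proof.* Change signs so that every $x^i$ has nonnegative inner product with a unit eigenvector for $\lambda_1$. Let the unit vector $z$ minimize $\sum_i\theta_i^2$, where $\theta_i$ is the angle between $z$ and $x^i$. Comparison with that eigenvector gives $\sum_i\theta_i^2\le\pi^2\tau_1/4\le1/8$. Write $x^i=z\cos\theta_i+u^i\sin\theta_i$ with unit vectors $u^i\perp z$. The first-order condition for $z$ is

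$$\sum_i\theta_iu^i=0. \tag{14}$$

We first find a good plane through $z$. Let $V$ attain $\tau_2$. By (14), $\sum_i(\theta_i/\sin\theta_i)x^i=(\sum_i\theta_i\cot\theta_i)z$, with the limiting values when $\theta_i=0$. Here $\theta_i/\sin\theta_i\le1.03$ and $\theta_i\cot\theta_i\ge0.95$, so $\operatorname{dist}(z,V)\le1.1\sqrt{\tau_2/d}$.

Take a unit vector $v\in V$ perpendicular to $z$, and put $V'=\operatorname{span}(z,v)$. Every unit vector of $V$ is within $\operatorname{dist}(z,V)$ of $V'$. Therefore $\sum_i\operatorname{dist}(x^i,V')^2\le2.1^2\tau_2$. Choose signs $\epsilon_i$ with $\epsilon_iv^{\rm T}u^i\ge0$, and put $\eta_i=\|u^i-\epsilon_iv\|^2\le2(1-(v^{\rm T}u^i)^2)$. Then

$$\sum_i\eta_i\sin^2\theta_i\le2\sum_i\operatorname{dist}(x^i,V')^2\le9\tau_2. \tag{15}$$

Next define a linear functional $\Lambda$ on polynomials in $\omega\in z^\perp$. It vanishes on forms of odd degree. On forms of degree $2k$ it is the standard Gaussian expectation divided by $(2k-1)!!$, and $\Lambda(1)=1$. By Wick's formula, $\Lambda\big(\prod_{j=1}^{2k}\omega^{\rm T}y^j\big)$ for $y^j\in z^\perp$ is the average, over perfect matchings, of the product of the inner products of the matched vectors. Set

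$$F(y^1,\dots,y^d)=\Lambda\Big(\prod_{j=1}^d(z^{\rm T}y^j+\mathrm i\,\omega^{\rm T}y^j)\Big).$$

This form is real and symmetric. It is admissible because $f(y)=\operatorname{Re}(z^{\rm T}y+\mathrm i\|P_{z^\perp}y\|)^d$.

Let $h_i(s)=\log(\cos\theta_i+\mathrm is\sin\theta_i)-\mathrm i\theta_is=\sum_{k\ge0}h_{ik}s^k$. With $t_i=\tan\theta_i\le1/\sqrt7$, we have $|h_{i0}|\le t_i^2/2$, $|h_{i1}|\le t_i^3/3$, and $|h_{ik}|=t_i^k/k$ for $k\ge2$. Both $\sum_k|h_{ik}|$ and $\sum_kk|h_{ik}|$ are thus at most $2\sin^2\theta_i$. By (15),

$$a:=\sum_{i,k}|h_{ik}|\le5\tau_1\le\tfrac14,\qquad b:=\sum_{i,k}k|h_{ik}|\eta_i\le18\tau_2.$$

Put $\Phi(\omega)=\sum_ih_i(\omega^{\rm T}u^i)$. By (14), the polynomial $\prod_i(\cos\theta_i+\mathrm i\sin\theta_i\,\omega^{\rm T}u^i)$ equals $\sum_l\Phi^l/l!$ for $\|\omega\|\le1$. Fully expanded, this is a series of products of the forms $\omega^{\rm T}u^i$, with absolutely summable coefficients. Since $|\Lambda|\le1$ on each such product, we may group by degree and apply $\Lambda$ term by term. Hence $F(X)=\sum_l\Lambda(\Phi^l)/l!$.

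Now replace every $u^i$ by $\epsilon_iv$ in this series. On polynomials in $\omega^{\rm T}v$, the functional $\Lambda$ is the mean of the values at $\pm v$. Since $h_i(\pm1)=0$, the new sum equals $1$.

The replacement does not change the terms $l=0,1$, which involve only powers of a single linear form. For the other terms, note that $|(u^i)^{\rm T}u^j-\epsilon_i\epsilon_j|\le\eta_i+\eta_j$. By Wick's formula, the value of $\Lambda$ on a product with indices $i_1,\dots,i_N$ changes by at most $\eta_{i_1}+\dots+\eta_{i_N}$. Consequently,

$$|F(X)-1|\le\sum_{l\ge2}\frac{l\,a^{l-1}b}{l!}=(e^a-1)b\le103\,\tau_1\tau_2<0.26.$$

The claim follows because $-\log(1-s)\le1.16s$ on $[0,0.26]$. $\square$

### 4.3 The Main Theorem

The preceding estimates together cover all configurations.

**Theorem 4.5** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, and let $X=(x^1,\dots,x^d)$ be unit vectors in $\mathbb R^n$. Then every real symmetric $d$-linear form satisfies*

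$$|F(x^1,\dots,x^d)|\le\Omega(X)^{c\min\{1,\tau_1\}}\max_{\|x\|=1}|F(x,\dots,x)|.$$

*Conversely, for every such $X$ there is a nonzero real symmetric $d$-linear form with*

$$|F(x^1,\dots,x^d)|\ge\Omega(X)^{240\min\{1,\tau_1\}}\max_{\|x\|=1}|F(x,\dots,x)|.$$

*Proof.* Put $W=-\log\Omega(X)$. Theorem 4.3 gives $W\le\delta(X)+K\tau_2$, and Theorem 3.3 gives $\kappa\tau_2\le10^4\delta(X)$. Hence $\kappa W\le(1+10^4K)\delta(X)$, which is the first claim.

If $\tau_1>1/20$, then $\delta(X)\le W\le20\kappa W$ by (2). Otherwise Proposition 4.4 and (4) give $\delta(X)\le120\tau_1\tau_2\le240\kappa W$. This proves the second claim. $\square$

Theorem 4.1 of [5] is stated for a polynomial map whose image is a subspace. Restricting $F$ to that subspace gives the corresponding improvement.

**Corollary 4.6** *Let $F$ be a real symmetric $d$-linear form with $d\ge3$, and suppose that the image of $g:\mathbb R^m\to\mathbb R^n$ is a linear subspace. If $X=(g(y^1),\dots,g(y^d))$ consists of unit vectors, then*

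$$|F(g(y^1),\dots,g(y^d))|\le\Omega(X)^{c\kappa}\max_{\|g(y)\|=1}|F(g(y),\dots,g(y))|.$$

## 5 Examples and Applications

### 5.1 Nearly Optimal Solutions of $(T)$

Since $\kappa\ge\min\{1,\tau_2\}$, Theorem 3.3 immediately gives an explicit version of the real case of [4, Corollary 1.2].

**Corollary 5.1** *Let $d\ge3$, $F\ne0$ and $\varepsilon\ge0$. If a feasible solution $X$ of $(T)$ satisfies $|F(X)|\ge e^{-\varepsilon}v(T)$, then there is a plane $V$ with*

$$\sum_{i=1}^d\operatorname{dist}(x^i,V)^2\le\max\{100\sqrt\varepsilon,\ 10^4\varepsilon\}.$$

The following examples show that both powers of $\varepsilon$ are needed.

**Example 5.2** Take the three vectors $v\cos\theta+u^i\sin\theta$ from the proof of Theorem 3.2, together with $d-3$ copies of $v$. For $\sin^2\theta\le1/60$ we have $\tau_1=2\tau_2=3\sin^2\theta$, and Proposition 4.4 gives $\delta(X)\le240\tau_2^2$. So the square root is optimal for every $d\ge3$. Moreover, every plane is at distance at least $|\sin\theta|/\sqrt2$ from one of the first three vectors. With Corollary 5.1, this shows that the best real modulus $\beta(d,\varepsilon)$ of [4] lies between two absolute multiples of $\varepsilon^4$ for small $\varepsilon$.

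**Example 5.3** Let $X$ contain $\alpha_i\le d/2$ copies of the $i$-th coordinate vector. By the Schur–Horn theorem, the diagonals of rank-two orthogonal projections are the vectors in $[0,1]^n$ with sum two. Hence

$$\Omega(X)=\prod_i(2\alpha_i/d)^{\alpha_i/2}.$$

For three equal multiplicities, $\tau_2=d/3$, and Theorem 4.1 gives $\delta(X)=\frac d2\log\frac32+O(\log d)$. So the linear term in Corollary 5.1 is needed.

For $d$ orthonormal vectors, $\Omega(X)=(2/d)^{d/2}$, while the polynomial $d^{d/2}y_1\cdots y_d$ gives $C(X)\ge d^{d/2}/d!$. The ratio $C(X)/\Omega(X)$ then grows exponentially in $\tau_2=d-2$. So the exponent in Theorem 4.3 has the right order.

### 5.2 Improving a Non-Coplanar Solution of $(T)$

The proof of Theorem 3.2 involves only six vectors, so it gives an explicit improvement step. Let $\Delta(X)$ be the largest Gram determinant of a triple in $X$.

**Algorithm TBI: A Three-Block Improvement Step for $(T)$**

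0. *(Input.)* Take a feasible $X$ with $F(X)>0$ and $\Delta(X)>0$.
1. *(Selection.)* Choose a triple $(x,y,z)$ attaining $\Delta(X)$. Let $G$ be the trilinear form obtained from $F$ by fixing the other vectors. Put $w=(x+y)/\|x+y\|$ and $w'=(x-y)/\|x-y\|$.
2. *(Search.)* Among the normalizations of $w$, $w'$, $z\pm w$ and $z\pm w'$, find a vector $u$ maximizing $\|G(u,u,\cdot)\|$.
3. *(Update.)* Replace $(x,y,z)$ by $\big(u,\ u,\ G(u,u,\cdot)/\|G(u,u,\cdot)\|\big)$.

The MBI method of [5] maximizes over each single vector and accepts the best of these $d$ updates. We add the output of Algorithm TBI as one more candidate whenever $\Delta(X)>0$.

**Proposition 5.4** *Let $d\ge3$, and let $X_0,X_1,\dots$ be generated by this enlarged method for maximizing $F$ over unit vectors, with $F(X_0)>0$. Then*

$$F(X_{k+1})\ge\frac{F(X_k)}{1-\Delta(X_k)/18},\qquad\sum_{k\ge0}\Delta(X_k)\le18\log\frac{v(H)}{F(X_0)}.$$

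*Every cluster point is coplanar, and cannot be improved by changing one vector.*

*Proof.* If $\Delta(X_k)=0$, the first inequality is monotonicity. Otherwise Algorithm TBI attains the value $L=\|G(u,u,\cdot)\|$. This is positive, because $G(x,y,z)>0$ is a linear combination of $G(w,w,z)$ and $G(w',w',z)$. The form $G/L$ satisfies (7), so the proof of Theorem 3.2 gives $F(X_k)\le(1-\Delta(X_k)/18)L$.

Taking logarithms and summing proves the second inequality. Thus $\Delta(X_k)\to0$, and every cluster point $X_*$ is coplanar.

The last claim follows as in [5, Theorem 3.1]. Replacing one vector of $X_k$ by a fixed unit vector gives a value at most $F(X_{k+1})\le F(X_*)$. We pass to the limit along a subsequence converging to $X_*$. $\square$
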